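# Learning Anomaly Detectors from Nearest Neighbors on Supports of Unknown Fractional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Root and Saligrama train a ranking SVM on average $K$-NN distances. Their main theorem states that its output converges to the $p$-value when the nominal law has a Lipschitz density on $\mathbb R^d$. We remove the need for a Lebesgue density, and for any manifold structure. The nominal law may be a countable mixture of densities with respect to Hausdorff measures of unknown real dimensions, on unknown sets. We show that the average $K$-NN score fails on every Ahlfors regular law of non-integer dimension. When the average is replaced by an extremum over $K$, the output of the same ranking SVM converges almost surely. The only prior information needed is a bound on the gaps between the scales at which the density can be seen. One bound serves all Lebesgue, rectifiable and standard fractal models, and no detector works without such information. Under quantitative assumptions we also find the exact minimax rate, and attain it with polynomially fewer than $n$ support vectors.

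## 1 Introduction

An anomaly detector learns from nominal data which future observations to reject. At false alarm level $\alpha$, the usual non-parametric target is a set of minimum volume (MV) among those of probability $1-\alpha$ (Scott and Nowak, 2006).

Nearest neighbor methods for this problem were developed by Hero (2006) and Zhao and Saligrama (2009). Qian, Root and Saligrama (2015), cited below as QRS, reduce their test time by fitting a ranking SVM to $K$-NN scores. Theorem 2 of QRS states that the learned score converges to the $p$-value; see also Root et al. (2016). Lei et al. (2013) obtain rates and finite-sample coverage from kernel estimates. All of these results assume a Lebesgue density.

High dimensional data often have none. Densities can be estimated on unknown manifolds (Berenfeld and Hoffmann, 2021), on rectifiable sets (Kendrick, 2025), and on certain metric spaces with a known reference measure (Cleanthous et al., 2020). The closest work is that of Chen (2019). He orders points first by dimension and then by density, and proves that kernel density ranks are consistent on finite unions of smooth manifolds. We adopt his ordering.

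On an unknown support, these methods rely on the convergence of $P(B(x,r))/r^s$ as $r\to0$. By a theorem of Marstrand (1964), a positive finite limit on a set of positive measure forces $s$ to be an integer. This excludes, for instance, many invariant sets of chaotic systems.

In this paper we use the *upper* limit of such ratios, which identifies the density in every dimension. Maximal ratios have been used to compute the measure of known fractals (Ayer and Strichartz, 1999), and neighbor distances to estimate dimension (Cutler and Dawson, 1989). To our knowledge, consistent $p$-values on unknown supports of fractional dimension are new, as are the negative results and the minimax rate.

Section 2 defines the target. Sections 3 and 4 give the scores and the algorithm. Section 5 states the theorems, and Section 6 gives examples. The appendix contains the proofs, which use no result of QRS.

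## 2 Problem Setting & Motivation

The data $x_1,\dots,x_n$ are i.i.d. from a compactly supported law $P$ on $\mathbb R^d$, and $\eta$ is a test point. If anomalies have a bounded density with respect to some volume, then an acceptance region of small volume misses few of them. For singular $P$, Lebesgue volume gives no guidance, since a null set carries all the mass.

We therefore use the spherical Hausdorff measure
$$\mathcal S^s(A)=\lim_{\delta\to0}\inf\Big\{\sum_i r(B_i)^s: A\subset\bigcup_iB_i,\ r(B_i)\le\delta\Big\}.$$
Balls are closed, and $r(B)>0$ is the radius. The measure $\mathcal S^d$ is a multiple of Lebesgue measure. On the line, on a rectifiable set, and on a self-similar set with the open set condition, $\mathcal S^s$ is a multiple of the usual Hausdorff measure.

A measure $Q$ is *Ahlfors regular* of dimension $s$ if $Q(B(x,r))\asymp r^s$ for $x$ in its support and $r\le1$. A compact set $M$ is Ahlfors regular if $\mathcal S^s|_M$ satisfies these bounds at every $x\in M$.

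For a finite Borel measure $Q$ put
$$\Theta^s_Q(x)=\limsup_{B\ni x,\ r(B)\to0}Q(B)/r(B)^s.$$
We use the following density theorem (Federer, 1969, 2.10.17–18).

**(D)** Let $A$ be Borel and $c>0$. If $\Theta_Q^s\le c$ on $A$, then $Q(A)\le c\,\mathcal S^s(A)$. If $\Theta_Q^s\ge c$ on $A$, then $Q(A)\ge c\,\mathcal S^s(A)$.

In particular, a finite measure $\mu=\mathcal S^s|_M$ has $\Theta^s_\mu=1$ $\mu$-almost everywhere. Let $f$ be the density of the part of $P$ that is absolutely continuous with respect to $\mu$. Lebesgue–Besicovitch differentiation on $B(x,2r(B))$ gives, for $\mu$-almost every $x$,
$$P(B)=f(x)\mu(B)+o(r(B)^s)\qquad\text{as }B\ni x\text{ shrinks}.\tag{1}$$

We say that $P$ *has a Hausdorff density* if it is a countable mixture of laws, each absolutely continuous with respect to a finite measure $\mathcal S^{s_j}|_{M_j}$. By (1), $P$-almost every $x$ then has a unique $s(x)\in[0,d]$ with
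$$f(x):=\Theta_P^{s(x)}(x)\in(0,\infty).$$
For such points write $x\prec y$ if $s(x)>s(y)$, or if $s(x)=s(y)$ and $f(x)<f(y)$. Write $x\preceq y$ to allow ties. The $p$-value is
$$p(\eta)=P(x:x\preceq\eta).$$
For a Lebesgue density this agrees $P$-almost everywhere with the $p$-value of QRS.

The sets $U=\{x:x\succeq\eta\}$ are MV sets. Indeed, let $s=s(\eta)$, $c=f(\eta)$ and $P(A)\ge P(U)$. By (D), $\mathcal S^s(U)$ is finite and
$$c\,\mathcal S^s(U\setminus A)\le P(U\setminus A)\le P(A\setminus U)\le c\,\mathcal S^s(A\setminus U).$$

A sample shows only a bounded range of scales, so the upper limit must not be approached too rarely. Let $\Gamma$ be nondecreasing with $\Gamma(t)\ge t$ for $t\ge1$. A point $x$ at which $s(x)$ and $f(x)$ are defined is *$\Gamma$-visible* if
$$\sup\big\{P(B)/r(B)^{s(x)}:\ x\in B,\ e^{-\Gamma(t)}\le r(B)\le e^{-t}\big\}\to f(x)\qquad(t\to\infty).$$
The law $P$ is $\Gamma$-visible if $P$-almost every point is.

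## 3 Score Functions Based on Nearest Neighbors

The statistic used by QRS is the average $G_n(x)$ of the distances from $x$ to its $K$ nearest neighbors. Its rank is
$$R_n(\eta)=\frac1n\sum_{i=1}^n\mathbf 1\{G_n(\eta)<G_n(x_i)\}.$$
We replace it by one of two scores. Both use only the first $m=\lfloor n/3\rfloor$ points, whose empirical measure is $P_m$. Each comes with a bandwidth $h$, a tolerance $\tau$ and a training size $N$.

**Score A (for consistency).** Let $D_K(x)$ be the infimum of the radii of balls containing $x$ and at least $K$ of the $m$ points. For $t\ge1$ put $T=t^2\Gamma(t)$ and
$$\hat s(x)=\min\Big\{d+1,\ \min_{K:\,D_K(x)<1}\frac{t+\log(m/K)}{-\log(D_K(x)\vee e^{-\Gamma(T)})}\Big\},$$
$$\hat f(x)=\max_{1\le K\le m}\frac Km\,\frac{(1-tD_K(x))_+}{(D_K(x)\vee e^{-\Gamma(t)})^{\hat s(x)}},\qquad S(x)=\hat f(x)+t\,(d+1-\hat s(x)).$$
Set $\Lambda=e^{2\Gamma(T)}$, $h=\Lambda^{-3}$ and $\tau=\Lambda^{-1}$. Take any $N$ with $\log^2n\le N\le m$. Let $t\to\infty$ so slowly that
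$$\Gamma(\log^2\Lambda)=o(\log N).\tag{2}$$
For $\Gamma(t)=t^2$ one may take $t=(\log N)^{1/33}$.

**Score B (for rates).** The parameters are $\beta\in(0,1]$, $\kappa\ge0$ and $L\ge2$. Put $a_n=1$ if $\kappa=0$, and $a_n=\log n$ otherwise. Let
$$h=1\wedge\inf\{r:\ mP_m(B(x_1,r^{1+\kappa}))\ge a_nr^{-2\beta}\},\qquad\ell=h^{1+\kappa},$$
$$\psi_u(x,\sigma)=\max\{P_m(B)\,(u/r(B))^\sigma:\ B\subset B(x,h),\ u/L\le r(B)\le u\}.$$
Let $\hat s(x)$ solve
$$\psi_\ell(x,\sigma)=L^{2\sigma}\psi_{\ell/L^2}(x,\sigma),\tag{3}$$
and put $S(x)=\psi_\ell(x,\hat s(x))$. Each $\log\psi_u$ has slope in $[0,\log L]$ as a function of $\sigma$, so (3) has exactly one real root. If either $\psi$ vanishes, put $S(x)=0$. Set $\tau=0$ and $N=m\wedge\lceil nh^\beta\log^{d+1}n\rceil$.

Neither score is told the support or its dimension.

## 4 Anomaly Detection Algorithm

---

**Algorithm 1: Ranking from extremal neighborhoods**

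**1. Input:** the sample, split into three blocks of size $m$; a level $\alpha$; a test point $\eta$.

**2. Training Stage:**

(a) Form $S,h,\tau,N$ from the first block.

(b) Take the first $N$ points $y_i$ of the second block. Let $\mathcal P=\{(i,j):S(y_i)>S(y_j)+\tau\}$.

(c) In the RKHS $H$ of the kernel $\exp(-|x-x'|^2/h^2)$, find the minimizer $\hat g$ of
$$\tfrac12\|g\|^2+h^{-d-3}\sum_{(i,j)\in\mathcal P}\big(1-g(y_i)+g(y_j)\big)_+.\tag{4}$$

(d) Put $\tilde g=\hat g$ within distance $h$ of some $y_i$, and $\tilde g=-\infty$ elsewhere. Sort its values on the third block $z_1,\dots,z_m$.

**3. Testing Stage:** reject $\eta$ if
$$\hat R_n(\eta):=\frac{1+\#\{i:\tilde g(z_i)\le\tilde g(\eta)\}}{m+1}\le\alpha.$$

---

**Remark 1:** Program (4) is the ranking SVM of Joachims (2002), used with the Gaussian kernel as in QRS. The scores, the rule for forming pairs, the sample splitting and the cutoff in (d) differ from their algorithm.

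### 4.1 False alarm control

A nominal test point is exchangeable with the third block. Its rejection probability is therefore at most $\alpha$, for every $P$ and $n$. This is the usual split conformal argument.

### 4.2 Time Complexity

There are at most $N$ support vectors, so a test costs $O(dN+\log n)$. Training involves a search over balls, which cut out $O(n^{d+1})$ subsets of the sample. We make no claim of efficient training when $d$ is large.

## 5 Analysis

### 5.1 Asymptotic Consistency

The argument of QRS starts from the convergence of $R_n$. Marstrand's theorem alone does not rule this out in fractional dimension, because ranks ignore oscillations shared by all points. It fails nevertheless.

**Theorem 1.** *Let $P$ be Ahlfors regular of non-integer dimension, and let $X\sim P$ be independent of the data. Suppose $K_n\to\infty$, $K_n/n\to0$ and $K_{n+1}/K_n\to1$. Then there is no Borel function $q$ such that $q(X)$ is atomless and $R_n(X)\to q(X)$ in probability.*

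This covers $K=\lfloor n^{1/2}\rfloor$, and every target that is uniformly distributed under the null. Our main result restores consistency.

**Theorem 2.** *Let $P$ have a Hausdorff density.*

*(a) $P$ is $\Gamma$-visible for some $\Gamma$.*

*(b) Run Algorithm 1 with Score A for any such $\Gamma$. Almost surely, for all $\Gamma$-visible $\eta$ simultaneously,*
$$P(x:x\prec\eta)\le\liminf_n\hat R_n(\eta)\le\limsup_n\hat R_n(\eta)\le p(\eta),$$
*and $\hat R_n(\eta)\to0$ for all $\eta$ outside the support. In particular, $\hat R_n(\eta)\to p(\eta)$ at every $\Gamma$-visible point whose ties have probability zero.*

No continuity or boundedness of $f$ is assumed. Under the assumptions of QRS, every interior point of the support is visible for every $\Gamma$. Section 6 shows that $\Gamma(t)=t^2$ covers a much larger class.

It is natural to ask for one detector that serves all $\Gamma$. There is none. By a *detector* we mean any measurable $[0,1]$-valued function of the sample and the test point.

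**Theorem 3.** *For every sequence of detectors $\hat p_n$ there is an Ahlfors regular law $P$ of dimension $1/4$ on $\mathbb R$ such that $\mathbb E\int|\hat p_n-p|\,dP\not\to0$. Its density $f$ can be taken Hölder continuous and bounded above and below, with $f(X)$ having a bounded Lebesgue density.*

### 5.2 Finite-Sample Result

Fix $0<s\le d$, $0<\beta,\gamma\le1$, $\kappa\ge0$ and $L\ge2$. Let $\mathcal Q$ be the class of laws $P=f\mu$, where $\mu=\mathcal S^s|_M$ and $M\subset B(0,L)$ is compact, that satisfy the following conditions.

- **(A1)** $r^s/L\le\mu(B(x,r))\le Lr^s$ for $x\in M$ and $r\le1$.
- **(A2)** $1/L\le f\le L$ and $|f(x)-f(y)|\le L|x-y|^\beta$ on $M$.
- **(A3)** $P(|f-c|\le u)\le Lu^\gamma$ for all $c$ and all $u>0$.
- **(A4)** For $x\in M$, $r\le1/L$ and $0<u\le r^{1+\kappa}$,
$$\Big|\max\big\{\mu(B)/r(B)^s:\ B\subset B(x,r),\ u/L\le r(B)\le u\big\}-1\Big|\le Lr^\beta.$$

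Condition (A4) is a quantitative counterpart of visibility. The exponent $\kappa$ says how small a nearly extremal ball may have to be.

**Theorem 4.** *Put*
$$\epsilon_n=(a_n/n)^{\beta/(2\beta+(1+\kappa)s)}.$$
*Algorithm 1 with Score B satisfies*
$$\sup_{P\in\mathcal Q}\mathbb E\int|\hat R_n-p|\,dP\le C\epsilon_n^\gamma .$$
*With probability at least $1-C\epsilon_n^2$ it has at most $Cn\epsilon_n\log^{d+1}n$ support vectors.*

*Conversely, let $\beta\gamma\le s<d$ and let $L$ be large enough. Then for all large $n$,*
$$\inf_{\hat p_n}\sup_{P\in\mathcal Q}\mathbb E\int|\hat p_n-p|\,dP\ge c\,\epsilon_n^\gamma .$$
*The constants $c,C>0$ depend only on $d$ and the parameters of $\mathcal Q$.*

**Remarks**

(1) The loss equals $\int_0^1P(\{\hat R_n>\alpha\}\triangle\{p>\alpha\})\,d\alpha$. It thus measures the error of the MV sets across all levels.

(2) The density assumptions of QRS correspond to $\beta=\gamma=1$. With $\kappa=0$ the rate is then $n^{-1/(2+s)}$. For $\kappa=0$ the lower bound uses one fixed support, so not knowing the support or its dimension costs only a constant in the worst case.

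(3) Conditions (A1)–(A3) force $\beta\gamma\le s$, so this restriction excludes no nonempty class.

## 6 Examples

Call an Ahlfors regular set $M$ of dimension $s$ *smoothly self-embedded* if it has the following property. There are a convex body $V\subset\mathbb R^d$, a compact $M_0\subset\operatorname{int}V$ with $\mathcal S^s(M_0)>0$, and a $C^1$-compact family $\mathcal F$ of $C^1$ embeddings $V\to\mathbb R^d$. For every $x\in M$ and every $r$ below a fixed threshold, some $F\in\mathcal F$ satisfies $x+rF(M_0)\subset M$.

A *self-conformal* set is the attractor of finitely many $C^{1+a}$ conformal contractions, where $0<a\le1$. Self-similar sets are a special case.

**Proposition 5.**

*(a) Self-conformal sets with the open set condition are smoothly self-embedded. The property is preserved by Cartesian products and by $C^1$ diffeomorphisms.*

*(b) Every countable mixture of atoms and of densities on smoothly self-embedded sets is $\Gamma$-visible for $\Gamma(t)=t^2$. This includes all Lebesgue densities and all densities on rectifiable sets.*

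*(c) For large $L$, (A1) and (A4) hold with $\kappa=0$ for closures of bounded Lipschitz domains, compact $C^2$ submanifolds, self-similar sets with disjoint pieces, and grid fractals such as the Sierpiński carpet and the Menger sponge. They hold with $\kappa=\beta/a$ for self-conformal sets with disjoint pieces.*

For example, consider a density with $\beta=\gamma=1$ on the Sierpiński carpet, where $s=\log8/\log3$. The rank $R_n$ is inconsistent, while the learned detector has error $O(n^{-1/(2+s)})$.

## 7 Conclusions

A detector learned from nearest neighbors can be consistent without a Lebesgue density, a manifold or an integer dimension. It needs control of the gaps between informative scales, and Theorem 3 shows that this assumption cannot simply be dropped. Our rate is sharp for $\mathcal Q$, but we do not know whether it is sharp for nonlinear self-conformal sets alone. Adaptation to $\beta$ and $\kappa$ is also left open.

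## References

- E. Ayer and R. Strichartz. Exact Hausdorff measure and intervals of maximum density for Cantor sets. *Trans. Amer. Math. Soc.* 351, 1999.
- C. Berenfeld and M. Hoffmann. Density estimation on an unknown submanifold. *Electron. J. Statist.* 15, 2021.
- Y.-C. Chen. Generalized cluster trees and singular measures. *Ann. Statist.* 47, 2019.
- G. Cleanthous, A. Georgiadis, G. Kerkyacharian, P. Petrushev and D. Picard. Kernel and wavelet density estimators on manifolds and more general metric spaces. *Bernoulli* 26, 2020.
- C. Cutler and D. Dawson. Estimation of dimension for spatially distributed data and related limit theorems. *J. Multivariate Anal.* 28, 1989.
- P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *J. Roy. Statist. Soc. B* 39, 1977.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- A. Hero. Geometric entropy minimization (GEM) for anomaly detection and localization. *NIPS*, 2006.
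- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- T. Joachims. Optimizing search engines using clickthrough data. *KDD*, 2002.
- J. Kendrick. Density estimation on rectifiable sets. arXiv:2505.23023, 2025.
- B. Kirchheim and D. Preiss. Uniformly distributed measures in Euclidean spaces. *Math. Scand.* 90, 2002.
- J. Lei, J. Robins and L. Wasserman. Distribution-free prediction sets. *J. Amer. Statist. Assoc.* 108, 2013.
- J. Marstrand. The $(\varphi,s)$ regular subsets of $n$-space. *Trans. Amer. Math. Soc.* 113, 1964.
- R. D. Mauldin and M. Urbański. Dimensions and measures in infinite iterated function systems. *Proc. London Math. Soc.* 73, 1996.
- J. Qian, J. Root and V. Saligrama. Learning efficient anomaly detectors from $K$-NN graphs. *AISTATS*, 2015.
- J. Root, V. Saligrama and J. Qian. Learning minimum volume sets and anomaly detectors from KNN graphs. arXiv:1601.06105, 2016.
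- C. Scott and R. Nowak. Learning minimum volume sets. *J. Mach. Learn. Res.* 7, 2006.
- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- M. Zhao and V. Saligrama. Anomaly detection with score functions based on nearest neighbor graphs. *NIPS*, 2009.

## Appendix: Proofs of Theorems

Throughout, $n$ is large and the constants $c,C$ may change from line to line. We begin with standard facts about the Gaussian kernel (cf. Steinwart and Christmann, 2008).

**Lemma 6.**

*(i) Let $F_h$ be the convolution of $F\in L^2$ with the probability density proportional to $e^{-2|x|^2/h^2}$. Then $\|F_h\|\le Ch^{-d/2}\|F\|_{L^2}$.*

*(ii) Every $g\in H$ is $\sqrt2\|g\|/h$-Lipschitz.*

*(iii) Suppose $k$ balls of radius $h$ cover $M$, and $R\ge2$. Then $\{\|g\|\le R\}$ has a $1/8$-net $\mathcal G$ for the supremum norm on $M$ with $\log|\mathcal G|\le Ck\log^{d+1}R$.*

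**Proof.** The function $\Phi(x,y)=(4/(\pi h^2))^{d/4}e^{-2|x-y|^2/h^2}$ is a feature map into $L^2(dy)$. This gives (i). The bound $\|\Phi(x,\cdot)-\Phi(x',\cdot)\|_{L^2}^2\le2|x-x'|^2/h^2$ gives (ii).

The same representation extends $g$ to an entire function with $|g(x+iy)|\le\|g\|e^{2|y|^2/h^2}$. By Cauchy's estimates, the Taylor coefficients of order $j$ of $v\mapsto g(x+hv)$ are at most $CR2^{-j}$. On each covering ball, truncate at degree $C\log R$ and round the $C\log^dR$ coefficients to precision $1/(CR)$. This proves (iii). ∎

### Proof of Theorem 1

We use the following consequence of the theorem of Kirchheim and Preiss (2002). Let $\nu$ be a nonzero Radon measure such that, for every $r$, $\nu(B(y,r))$ is the same at all points $y$ of its support. Then the support is a real analytic variety and has integer Hausdorff dimension. Assuming that $q$ exists, we construct such a measure of dimension $s$, the dimension of $P$.

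For a measure $Q$ put $\rho_v^Q(x)=\inf\{r:Q(B(x,r))\ge v\}$ and
$$G_u^Q(x)=\frac1u\int_0^u\rho^Q_v(x)\,dv=\int_0^\infty\Big(1-\frac{Q(B(x,r))}u\Big)_+dr.\tag{5}$$
This function is 1-Lipschitz in $x$.

*Step 1: removing the sampling noise.* Let $u=u_n=K_n/n$ and $\ell=u^{1/s}$. Off the sample, $G_n=G_u^{P_n}$, where $P_n$ is the empirical measure. Let $x$ lie in the support. For large $C$ we have $P(B(x,C\ell))\ge2u$, and $P_n(B(x,C\ell))\ge u$ with probability $1-O(1/K_n)$. For $r\le C\ell$,
$$\mathbb E|P_n(B(x,r))-P(B(x,r))|\le C'uK_n^{-1/2}.$$
Hence $G_u^P(x)\le C\ell$, and $(G_n(x)-G_u^P(x))/\ell\to0$ in probability, uniformly in $x$.

*Step 2: nearby points have nearly equal scores.* Fix $A>0$. Independently of the data, draw $(X,X')$ from $P\otimes P$ conditioned on $|X-X'|\le A\ell$. Both marginals are at most $CP$. By Lusin's theorem, $q(X)-q(X')\to0$ in probability. So $R_n(X)-q(X)$ and $R_n(X')-q(X)$ both tend to zero in probability.

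Write $R_n=F_n\circ G_n$, where $F_n$ is nonincreasing and depends only on the data. Fix $\theta>0$. If $\theta\ell$ lies between $G_n(X)$ and $G_n(X')$, then $F_n(\theta\ell)$ lies between $R_n(X)$ and $R_n(X')$. For every $\delta>0$, this event has probability at most
$$o(1)+C\sup_cP(|q-c|\le\delta).$$
Since $q$ has an atomless law under $P$, the probability tends to zero. Applying this to a finite grid of values of $\theta$ gives $(G_n(X)-G_n(X'))/\ell\to0$ in probability. By Step 1 and bounded convergence,
$$\ell^{-s-1}\iint_{|x-x'|\le A\ell}\big|G^P_{\ell^s}(x)-G^P_{\ell^s}(x')\big|\,dP\,dP\to0.\tag{6}$$

So far $\ell^s$ runs through the $u_n$. By (5), $|G^P_u-G^P_{u'}|\le Cu^{1/s}|u'/u-1|$ on the support when $u'/u$ is near 1. Since $u_{n+1}/u_n\to1$, (6) holds for every $A$ as $\ell\to0$ through the reals.

*Step 3: magnification.* Put $\nu_{x,\ell}(E)=\ell^{-s}P(x+\ell E)$. For rational $v>0$ and integer $A\ge1$, let
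$$I_{v,A}(\nu)=\int_{|y|\le A}|G_v^\nu(y)-G_v^\nu(0)|\,d\nu(y).$$
By (6), $\int I_{v,A}(\nu_{x,\ell})\,dP(x)\to0$. A diagonal choice gives $\ell_j\to0$ and support points $\bar x_j$ such that $\nu_j=\nu_{\bar x_j,\ell_j}$ satisfies $I_{v,A}(\nu_j)\to0$ for all $v,A$.

A subsequence converges vaguely to an Ahlfors regular measure $\nu$ of dimension $s$. By (5) and dominated convergence, $G_v^{\nu_j}\to G_v^\nu$ pointwise. The convergence is locally uniform because these functions are 1-Lipschitz. Thus $G_v^\nu$ is constant on the support of $\nu$, for rational $v$ and hence for all $v$.

Differentiating $vG_v^\nu$ from the left in $v$ shows that $\rho_v^\nu$ is constant on the support. So is $\nu(B(y,r))=\sup\{v:\rho_v^\nu(y)\le r\}$. Therefore $s$ is an integer, a contradiction. ∎

### Proof of Theorem 2

**(a)** By the definition of $f$, for each integer $j$ we can choose $\Gamma_j$ with the following property. Outside a set of probability $2^{-j}$, each $x$ lies in a ball with $e^{-\Gamma_j}\le r(B)\le e^{-j-1}$ and $P(B)/r(B)^{s(x)}\ge f(x)-1/j$. By Borel–Cantelli, any admissible $\Gamma$ with $\Gamma(t)\ge\Gamma_{\lfloor t\rfloor}$ will do.

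**(b)** Balls form a VC class, and $N\ge\log^2n$. The Vapnik–Chervonenkis inequality and Borel–Cantelli show that, almost surely for large $n$, both $P_m$ and the empirical measure of $y_1,\dots,y_N$ are within $N^{-1/5}$ of $P$ on all balls. Likewise, the Dvoretzky–Kiefer–Wolfowitz inequality gives, almost surely,
$$\sup_\eta|\hat R_n(\eta)-P(x:\tilde g(x)\le\tilde g(\eta))|\to0.\tag{7}$$
The rest of the proof is deterministic on these events. By (2), $e^{\Gamma(T)}=N^{o(1)}$.

**Lemma 7.** *At every visible point, $S(x)=f(x)+t(d+1-s(x))+o(1)$. For large $n$, $S$ is bounded by $\Lambda$, is $\Lambda$-Lipschitz, and vanishes outside a fixed compact set.*

**Proof.** Write $s=s(x)$ and $f=f(x)$. There is a constant $C_x$ with $P(B)\le C_xr(B)^s$ for all $B\ni x$. For $r=D_K(x)\vee e^{-\Gamma(T)}$ this gives $K/m\le(C_x+1)r^s$. Hence $\hat s(x)\ge s$ once $e^t\ge C_x+1$.

Visibility at $T$ gives a ball $B\ni x$ of radius $r\in[e^{-\Gamma(T)},e^{-T}]$ with $P_m(B)\ge fr^s/2$. Taking $K=mP_m(B)$, we obtain
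$$0\le\hat s(x)-s\le\frac{t+\log(2/f)}T\le\frac2{t\,\Gamma(t)}.$$
Thus $t(\hat s-s)\to0$, and $r^{\hat s-s}\to1$ uniformly for $e^{-\Gamma(t)}\le r\le1$.

Only radii below $1/t$ contribute to $\hat f$, so $\limsup\hat f(x)\le\Theta^s_P(x)=f$. Visibility at $t$ and $te^{-t}\to0$ give $\liminf\hat f(x)\ge f$. This proves the first claim.

Each $D_K$ is 1-Lipschitz. Each term in $\hat s$, once capped at $d+1$, is a $(d+1)^2e^{\Gamma(T)}$-Lipschitz function of $D_K$. Each term in $\hat f$ has size and Lipschitz constant $e^{O(\Gamma(t))}$ as a function of $(D_K,\hat s)$. Since $\Gamma(T)\ge t^2\Gamma(t)$, the bounds by $\Lambda$ follow. Finally, $S=0$ at distance at least 2 from the support. ∎

Let $g^*=2\Lambda S_h$. Since $|S_h-S|\le C\Lambda h=C\Lambda^{-2}$, the function $g^*$ has zero hinge loss on every pair in $\mathcal P$. By Lemma 6(i), $\|g^*\|^2\le C\Lambda^4h^{-d}$.

Comparing $\hat g$ with $g^*$ in (4) gives $\|\hat g\|\le\|g^*\|$, and shows that the total hinge loss of $\hat g$ is at most $C\Lambda^{-5}$. Therefore $\hat g$ is $\Lambda^{O(1)}$-Lipschitz, and
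$$\hat g(y_i)-\hat g(y_j)\ge1/2\qquad\text{for all }(i,j)\in\mathcal P.\tag{8}$$

Put $u=\log^2\Lambda$. A visible point $x$ eventually lies in a ball of radius at most $e^{-u}$ and mass at least $\frac12f(x)e^{-d\Gamma(u)}$. By (2) this mass is $N^{-o(1)}$, so the ball contains some $y_i$. The distance $|x-y_i|$ is smaller than any fixed power of $1/\Lambda$. Consequently $\tilde g(x)=\hat g(x)$ for large $n$, and both $S(y_i)-S(x)$ and $\hat g(y_i)-\hat g(x)$ tend to zero.

Now let $x'\prec x$ be visible. Lemma 7 gives $\liminf(S(x)-S(x'))>0$. The training points just found near $x$ and $x'$ therefore form a pair in $\mathcal P$ for large $n$. By (8), eventually $\tilde g(x')<\tilde g(x)$. Fatou's lemma and (7) give the stated inequalities.

If $\eta$ is outside the support, then eventually $\tilde g(\eta)=-\infty$. Since $P(\tilde g=-\infty)\to0$, (7) gives $\hat R_n(\eta)\to0$. ∎

### Proof of Theorem 3

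Let $q=1/16$ and $s=1/4$. Attach independent uniform variables $\xi_w\in[0,1]$ to the finite binary words $w$. For $\lambda\in\{1,4\}^{\mathbb N}$ and $\omega\in\{0,1\}^{\mathbb N}$ put
$$x_\lambda(\omega)=\sum_{j\ge1}\big(\lambda_j\omega_jq^j+\xi_{\omega_1\cdots\omega_j}q^{2j}\big)\in[0,1].$$
If $\omega$ and $\omega'$ first differ at place $j$, their images are at distance between $q^j/2$ and $5q^j$. So the image of the fair coin measure is Ahlfors regular of dimension $s$.

Dropping the $\xi$ terms changes these distances by factors that tend to 1 as $j\to\infty$. It therefore preserves $\mathcal S^s$. Without those terms, the cylinders of each level are translates of one another. It follows that $\mathcal S^s$ on the image is a constant $v(\lambda)$ times the coin measure. If $\lambda_j=b$ for all large $j$, scaling gives $v(\lambda)=b^sv_0$, where $v_0$ is a fixed constant.

Draw $\omega$ with density $w(\omega)=0.95+0.1\sum_j\omega_j2^{-j}$ relative to the coin measure. Output $x_\lambda(\omega)$ or $2+2\sum_j\omega_jq^j$, each with probability $1/2$. The resulting law $P_{\lambda,\xi}$ has density $w/(2v(\lambda))$ on the first part and $w/(2\cdot2^sv_0)$ on the second. It has all the properties listed in the theorem.

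Note that $1.05/0.95<2^{1/4}$. So the first part lies entirely above the second in density if $\lambda$ is eventually 1, and entirely below it if $\lambda$ is eventually 4. The integral $\int_{[0,1]}p\,dP_{\lambda,\xi}$ equals $3/8$ and $1/8$ in these two cases.

Define
$$\varphi_n(\lambda)=\mathbb E\int_{[0,1]}\hat p_n\,dP_{\lambda,\xi},$$
averaging over both $\xi$ and the sample. We claim that $\varphi_n$ is continuous in $\lambda$. Condition on the parts and the addresses of the $n$ data points and the test point. Their law does not depend on $(\lambda,\xi)$. Almost surely the addresses have distinct prefixes of some length $j$. Condition also on the $\xi_w$ of all other lengths. The points in the first part are then independent and uniform on intervals of length $q^{2j}$, whose positions are continuous in $\lambda$. Their conditional law is thus continuous in total variation, and dominated convergence proves the claim.

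Suppose the detector were consistent for every $P_{\lambda,\xi}$. Then $\varphi_n$ would converge at every $\lambda$. The limit would equal $3/8$ on one dense set and $1/8$ on another, so it would be nowhere continuous. By Baire's theorem, this is impossible for a pointwise limit of continuous functions on $\{1,4\}^{\mathbb N}$. ∎

### Proof of Proposition 5

For a measure $\mu$, call $\mu(B)/r(B)^s$ the *ratio* of the ball $B$. We first give a porosity argument.

**Lemma 8.** *Let $\mu$ be Ahlfors regular with compact support $M$, and let $\theta>0$ and $A\ge1$. Suppose that for every $x\in M$ and every $r\le r_0$, the ball $B(x,r)$ contains a ball of radius at least $r/A$ and ratio at least $\theta$. Let $\theta'<\theta$. Then $\mu$-almost every point lies, for all large $t$, in a ball of ratio at least $\theta'$ with radius in $[e^{-t^2},e^{-t}]$.*

**Proof.** Choose $\delta\in(0,1)$ with $\theta(1+\delta)^{-s}\ge\theta'$. Let $E_j$ consist of the points of $M$ that lie in no ball of ratio at least $\theta'$ with radius in $[e^{-j^2},e^{-j-1}]$.

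Take $Ae^{-j^2}\le r\le e^{-j-1}/2$, and a maximal $3r$-separated subset of $E_j$. If it has $k$ points, then $\mu(E_j)\le Ckr^s$. The hypothesis at these points gives $k$ disjoint balls. Their $(1+\delta)$-fold enlargements have ratio at least $\theta'$, and so miss $E_j$. The balls therefore lie in the shell
$$\{x:\ \delta r/A\le\operatorname{dist}(x,E_j)\le r\}.$$
This shell has measure at least $k\theta(r/A)^s\ge c\mu(E_j)$. There are at least $cj^2$ disjoint shells of this kind, so $\mu(E_j)\le Cj^{-2}$. Apply Borel–Cantelli. ∎

**(a)** Write $\phi_w$ for the compositions of the contractions. We use standard facts about conformal systems with the open set condition (Mauldin and Urbański, 1996). The attractor is Ahlfors regular. Near it, $\log|\phi_w'|$ is $a$-Hölder uniformly in $w$. On a small fixed ball $V$ centered in $M$, the maps $\phi_w/\|\phi_w'\|_\infty$ are uniformly bi-Lipschitz. Their derivatives are equicontinuous: on the line by the Hölder bound, and in higher dimension because conformal maps are holomorphic, antiholomorphic or Möbius.

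Let $M_0$ be the part of $M$ in the concentric ball of half the radius. Let $\mathcal F$ be the closure of the maps $(\phi_w-x)/r$ with $x\in\phi_w(M)$ and $\|\phi_w'\|_\infty\asymp r$. It is compact by Arzelà–Ascoli.

For products, take products of the maps. The product of the sets $M_0$ has positive measure by the mass distribution principle. For a diffeomorphism $\Psi$, take the maps $(\Psi(x+rF)-\Psi(x))/r$ and their limits $D\Psi(x)F$.

**(b)** Atoms are visible for every $\Gamma$. By (1), it remains to treat $\mu=\mathcal S^s|_M$ for a smoothly self-embedded set $M$.

Fix $\theta<1$ and $F\in\mathcal F$. The set $F(M_0)$ has positive finite measure. By (D), some ball satisfies $\mathcal S^s(F(M_0)\cap B)>\theta r(B)^s$. If $F'$ is $C^1$-close to $F$, then $F'\circ F^{-1}$ is close to the identity and changes $\mathcal S^s$ by a factor close to 1. So one slightly larger ball satisfies the same inequality for all $F'$ near $F$.

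By compactness, finitely many balls serve all of $\mathcal F$. Their copies $x+rB$ verify the hypothesis of Lemma 8. Letting $\theta\uparrow1$ and using $\Theta^s_\mu=1$ proves visibility.

Cubes of every dimension are self-similar. A rectifiable set is covered, up to a null set, by countably many diffeomorphic images of cubes. This gives the last assertion.

**(c)** Condition (A1) is standard in every case. In a Lipschitz domain all ratios are at most 1, and each small $B(x,r)$ contains an interior ball of comparable radius. On a $C^2$ submanifold, projection on a tangent plane shows that ratios at radius $u$ are at most $1+O(u^2)$. Centered balls have ratio $1+O(u^2)$.

For the self-similar examples, we first show that the supremum of the ratios is attained. If the pieces are disjoint, a small ball meets only one piece and can be pulled back without changing its ratio. In a grid fractal, a ball lies inside a block of $3^d$ grid cubes of comparable size. Only finitely many patterns of retained cubes occur, so each occurs at a bounded level. In both cases the radius may be restricted to a compact subinterval of $(0,\infty)$. Upper semicontinuity then gives a maximizer $B^*$.

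The images $\phi_w(B^*)$ are also maximizers, and they occur near every point at every scale, up to bounded factors. By Lemma 8 and (D), the maximal ratio is 1. Hence (A4) holds with no error.

In the conformal case, let $B$ be a ball of small radius $v$ that meets $M$. On $B$, the derivative $|\phi_w'|$ is constant up to a factor $1+O(v^a)$. So $\phi_w(B)$ lies between concentric balls of radii $(1\pm O(v^a))|\phi_w'|v$, and $\mathcal S^s$ is multiplied by $(1+O(v^a))|\phi_w'|^s$. Applying Lemma 8 and (D) to these images shows that $B$ has ratio at most $1+Cv^a$.

Conversely, (D) gives an arbitrarily small ball $B_0$ of ratio at least $1-v^a$. Choose $w$ such that $\phi_w(M)$ meets $B_0$ and $\|\phi_w'\|_\infty\asymp r(B_0)/v$. Since the pieces are disjoint and $v$ is small, $M\cap B_0\subset\phi_w(M)$. Pulling back gives a ball of radius $\asymp v$ and ratio at least $1-Cv^a$.

Take $v=r^\kappa$, so that $v^a=r^\beta$. Push this ball into a piece containing $x$ whose size is a small multiple of $u/v\le r$. The result is the ball required by (A4). ∎

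### Proof of Theorem 4

Say that a function $g$ *misorders* $(x,x')$ if $(g(x)-g(x'))(f(x)-f(x'))\le0$. Let $\operatorname{err}(g)$ be the $P\otimes P$-probability of this event.

**Upper bound.** Write $\epsilon=\epsilon_n$, $h_*=\epsilon^{1/\beta}$ and $\ell_*=h_*^{1+\kappa}$. Then $n\ell_*^s=a_n\epsilon^{-2}$.

*Step 1: the score.* By (A1) and Chebyshev's inequality, $ch_*\le h\le Ch_*$ with probability at least $1-C\epsilon^2$. This gives the bound on $N$. The loss is at most 1, so we may work on this event. For $x\in M$ put
$$Z(x)=\epsilon+\ell_*^{-s}\sup\{|P_m(B)-P(B)|:\ B\subset B(x,Ch_*),\ r(B)\le C\ell_*\}.$$
We claim that
$$\mathbb EZ(x)^2\le C\epsilon^2.\tag{9}$$

For $\kappa=0$, the maximal inequality for VC classes bounds the second moment of the supremum by $CP(B(x,Ch_*))/m$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). For $\kappa>0$, use the relative VC inequality. With probability at least $1-n^{-4}$, all balls satisfy
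$$|P_m(B)-P(B)|\le C\big(\sqrt{P(B)\log n/n}+\log n/n\big).$$
Since $Z\le Cn$ always, (9) follows in both cases.

By (A2) and (A4), $\psi_u(x,s)=u^s(f(x)+O(Z(x)))$ for $u=\ell$ and $u=\ell/L^2$. The logarithm of the quotient of the two sides of (3) has slope at most $-\log L$. So if $Z(x)$ is below a small constant, then $|\hat s(x)-s|\le CZ(x)$, and
$$S(x)=\ell^s\big(f(x)+O(Z(x))\big).$$

Call a pair *close* if $|f(x)-f(x')|\le C_1\max\{Z(x),Z(x')\}$. For large $C_1$, a pair that is not close has both values of $Z$ small, and $S$ orders it correctly. The unknown factor $\ell^s$ is common to both points.

*Step 2: the training error.* Extend $f$ to a compactly supported $\beta$-Hölder function on $\mathbb R^d$, and put $g^*=f_h/\epsilon$. Then $|f_h-f|\le C\epsilon$, and Lemma 6(i) gives $h^{d+3}\|g^*\|^2\le C\epsilon$.

For large $C_1$, the hinge loss of $g^*$ vanishes on pairs that are not close. On a close pair it is at most $C\max\{Z(x),Z(x')\}/\epsilon$. Integrate over the point with the smaller $Z$ using (A3), and then use (9). A random pair is close with probability at most $C\int\mathbb EZ^\gamma dP\le C\epsilon^\gamma$. Its expected hinge loss is at most $C\epsilon^{-1}\int\mathbb EZ^{1+\gamma}dP\le C\epsilon^\gamma$.

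Define the *margin* of $g$ on a pair as $\operatorname{sgn}(f(x)-f(x'))(g(x)-g(x'))$. A training pair on which $\hat g$ has margin at most $1/2$ is either close or has hinge loss at least $1/2$. Comparing $\hat g$ with $g^*$ in (4) shows that the expected fraction of such pairs is at most $C\epsilon^\gamma$.

*Step 3: generalization.* Condition on the first block. Comparison with $g=0$ gives $\|\hat g\|\le n^C$. By (A1) and Lemma 6(iii), this ball has a $1/8$-net $\mathcal G$ with $\log|\mathcal G|\le Ch^{-s}\log^{d+1}n$.

For $g\in\mathcal G$, let $U_g$ be the fraction of training pairs with margin at most $1/4$, and let $u_g=\mathbb EU_g$. Put $N'=\lfloor N/2\rfloor$. Following Hoeffding (1963), write $U_g$ as an average of means of $N'$ independent indicators. Jensen's inequality gives $\mathbb Ee^{-N'U_g}\le e^{-N'u_g/2}$. Therefore
$$\mathbb E\max_{g\in\mathcal G}(u_g/2-U_g)\le\frac{\log|\mathcal G|}{N'}\le\frac C{nh^{s+\beta}}\le C\epsilon .$$
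Let $g$ be a net element nearest to $\hat g$. Then $\operatorname{err}(\hat g)\le u_g$, and $U_g$ is at most the fraction bounded in Step 2. Hence $\mathbb E\operatorname{err}(\hat g)\le C\epsilon^\gamma$.

Partition $M$ into at most $Ch^{-s}$ sets of diameter at most $h$. The sets that contain no $y_i$ have expected total mass at most $Ch^{-s}/N\le C\epsilon$. So $\mathbb E\operatorname{err}(\tilde g)\le C\epsilon^\gamma$ as well. Finally,
$$\int\big|P(\tilde g\le\tilde g(\eta))-p(\eta)\big|\,dP(\eta)\le\operatorname{err}(\tilde g),$$
and the third block adds an expected error $O(n^{-1/2})$.

**Lower bound.** We combine an Assouad-type reduction with Ingster's second moment method.

Let $e=|\hat p_n-p|$. A misordered pair satisfies $|p(X)-p(X')|\le2\max\{e(X),e(X')\}$. By (A3), $p(X)$ is uniform. This gives the following analogue of an inequality of Diaconis and Graham (1977):
$$\operatorname{err}(\hat p_n)\le8\int e\,dP.\tag{10}$$
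It therefore suffices to bound the expected misordering probability from below.

*Step 1: the densities.* Let $M_0\subset[0,1]^d$ be generated by the $2^d$ corner similarities of ratio $q=2^{-d/s}<1/2$. Let $\bar\mu$ be $\mathcal S^s|_{M_0}$, normalized to mass one. A cell of level $i$ has mass $q^{is}$. By the proof of Proposition 5(c), all balls have ratio at most 1 for $\mathcal S^s|_{M_0}$, and some ball $B^*$ has ratio 1.

Let $U:M_0\to[0,1]$ send a point to the point with the same address in the set generated by $2^d$ equally spaced similarities of ratio $q^{s/\gamma}$. Since $s/\gamma\ge\beta$, the map $U$ is $\beta$-Hölder. Its law under $\bar\mu$ is Ahlfors regular of dimension $\gamma$.

Put $h=q^j$ and $\delta=Ah^\beta$, where $A$ is a large constant. Take the least $j$ such that
$$n\delta^2h^{(1+\kappa)s}\le c_0a_n,\tag{11}$$
where $c_0$ is a small constant. Then $\delta\asymp\epsilon_n$.

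Give each level-$j$ cell $Q$ an independent fair bit $\omega_Q$. On $Q$ put
$$F_\omega=(1+U)(1+\delta\omega_Q).$$
These functions are uniformly $\beta$-Hölder, because distinct level-$j$ cells are at least $ch$ apart.

*Step 2: the supports.* Fix a level $J$, as large as we wish in terms of $n$. Write $i'=\lceil(1+\kappa)i\rceil$. For each $i\ge j$ with $i'<J$, let every level-$i$ cell independently select one of its level-$i'$ subcells, uniformly at random. Let $E$ be the union of the selected cells. If $\kappa=0$, then $E=M_0$. In all cases, for every $x\in M_0$ and every level-$j$ cell $Q$,
$$\Pr(x\in E)\le Ch^{\kappa s},\qquad\bar\mu(E\cap Q)\le Ch^{(1+\kappa)s}.\tag{12}$$

Consider the level-$(J-1)$ cells that lie outside $E$ and inside some $Q$ with $\omega_Q=1$. Independently in each of them, delete at most one child, each child with probability $\delta/(1+\delta)$. Let $M$ be what remains, and let $P\propto F_\omega\bar\mu|_M$. The deletions hide the raised density everywhere except on $E$.

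Every level-$(J-1)$ cell keeps at least half its mass, so (A1) and (A2) hold. Condition (A3) holds because $F_\omega$ equals either $1+U$ or $(1+\delta)(1+U)$ at each point. Since $M\subset M_0$, no ratio exceeds 1. It remains to find the ball required by (A4).

- Suppose $r\le h$. Take the first level $i$ whose cells have diameter at most $r/2$. The level-$i$ cell of $x$ contains an intact level-$i'$ cell. This is the selected cell if $i'<J$, and the cell of $x$ itself otherwise. It carries copies of $B^*$ of ratio 1 at all scales up to order $r^{1+\kappa}$.
- Suppose $r>h$. The first case covers $u\le h^{1+\kappa}$. For larger $u$ we use a finite family of copies of $B^*$ that does not depend on $J$. By Chebyshev's inequality, with probability tending to 1 as $J\to\infty$, each loses at most a fraction $2\delta\le Lr^\beta$ of its measure.

Thus $P\in\mathcal Q$ with probability $1-o(1)$, provided $L$ is large.

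*Step 3: one bit cannot be tested.* Draw $16n$ independent proposals $y$ from $\bar\mu$, and accept each with probability $F_\omega(y)\mathbf 1_M(y)/4$. The accepted points are i.i.d. from $P$. There are at least $n$ of them with probability at least $1-e^{-cn}$. We may reveal all proposals and all decisions.

For large $J$, the proposals lie in distinct level-$(J-1)$ cells with probability $1-o(1)$. Average over the deletions. Up to $o(1)$ in total variation, the decisions are then independent given $(\omega,E)$ and the proposals. The acceptance probability at $y\in Q$ is
$$\tfrac14(1+U(y))\big(1+\delta\omega_Q\mathbf 1_E(y)\big).$$

Fix $Q$, and condition on the other bits and on $E\setminus Q$. Let $E'$ be an independent copy of $E$. The $\chi^2$ divergence of the law under $\omega_Q=1$ from the law under $\omega_Q=0$ is at most
$$\mathbb E\big(1+\delta^2\bar\mu(E\cap E'\cap Q)\big)^{16n}-1\le\mathbb Ee^W-1,\qquad W=16n\delta^2\bar\mu(E\cap E'\cap Q).$$

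By (11) and (12), $W\le Cc_0a_n$ and $\mathbb EW\le Cc_0a_nh^{\kappa s}$. If $\kappa=0$, the divergence is at most $e^{Cc_0}-1$. If $\kappa>0$, it is at most $n^{Cc_0}\,\mathbb EW$, which tends to zero for small $c_0$. In both cases we can choose $c_0$ so that the total variation distance is at most $1/4$.

*Step 4: counting errors.* Consider pairs $(x,x')$ in different level-$j$ cells with $0<U(x')-U(x)<\delta$. Their $\bar\mu\otimes\bar\mu$ measure is at least $c\delta^\gamma-h^s$. Since $h^s\le(\delta/A)^\gamma$, this is at least $c\delta^\gamma/2$ for large $A$.

Fix such a pair. If the bit of $x'$ is 0, the order of $F_\omega(x)$ and $F_\omega(x')$ is decided by the bit of $x$. By Step 3, any detector gets this order wrong with probability at least $3/16-o(1)$. Both points belong to $M$ with probability at least $1-2\delta$.

On $M$ we have $P\ge c\bar\mu$. Integrating over the pairs gives
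$$\mathbb E\big[\mathbf 1\{P\in\mathcal Q\}\operatorname{err}(\hat p_n)\big]\ge c\delta^\gamma.$$
Together with (10) and $\delta\asymp\epsilon_n$, this proves the lower bound. ∎
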